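\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\pr{\mathrm P}\def\R{\mathbb R}
\def\var{\mathrm{var}}\def\cov{\mathrm{cov}}\def\tr{\mathrm{tr}}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bD{\mathbf D}\def\bH{\mathbf H}
\def\bI{\mathbf I}\def\bL{\mathbf L}\def\bZ{\mathbf Z}\def\ii{\mathrm i}
\newcommand{\ind}[1]{\mathbb I(#1)}

\title{\bf The max-$L_2$ CUSUM Statistic Is Asymptotically Independent of the $s$ Most Extreme Series Exactly When $s=o(p)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive change point tests for $p$-dimensional time series rely on the asymptotic independence of a max-$L_2$-type statistic and the largest coordinatewise CUSUM statistic. We show that this single maximum can be replaced by the labels and complete sample paths of the $s$ series with the largest CUSUM statistics if and only if $s=o(p)$. The result holds for matrix-valued linear processes whose innovations have four moments and a smooth density, and it requires no relation between the dimension and the sample size. The independence persists under local alternatives of any sparsity, and under the null it extends to all polynomial statistics of bounded degree. For the two classical max-$L_\infty$-type statistics the smoothness assumption can be removed.
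\end{abstract}

\section{Introduction}

When a large panel of time series is screened for a structural break, two questions arise together. One is whether many series have moved slightly. The other is which series have moved a lot, and when. Both are answered from the same data, so the answers are hard to combine unless their joint law is known.

Suppose that we observe
\[
X_i=\mu_0+\delta\,\ind{i>\tau}+\epsilon_i\in\R^p,\qquad i=1,\dots,n,
\]
with centered stationary noise $\epsilon_i$. We test $H_0:\delta=0$ against $H_1:\delta\ne0$, $1\le\tau<n$, as $n\to\infty$ and $p=p_n\to\infty$. Write $Y_j=(X_{1j},\dots,X_{nj})^\top$ for the $j$th series, and let $c_k\in\R^n$ have entries $c_{k,i}=n^{-1/2}\{\ind{i\le k}-k/n\}$. The CUSUM of the $j$th series at time $k$ is $c_k^\top Y_j$. For $y\in\R^n$ and a trimming parameter $\lambda_n$, put
\[
m(y)=\max_{0\le k\le n}|c_k^\top y|,\qquad
m^\dagger(y)=\max_{\lambda_n\le k\le n-\lambda_n}|c_k^\top y|/\|c_k\|.
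\]
Sparse changes are detected by the max-$L_\infty$-type statistics
\[
M_{n,p}=\max_j m(Y_j)/\hat\sigma_j,\qquad M^\dagger_{n,p}=\max_j m^\dagger(Y_j)/\hat\sigma_j,
\]
where $\hat\sigma_j^2$ estimates the long-run variance of the $j$th series (Jirak, 2015; Yu and Chen, 2021; Wang and Feng, 2023). Dense changes are detected by the max-$L_2$-type statistic
\[
S_{n,p}=\max_{0\le k\le n}\{W(k)-\hat\mu_k\},\qquad W(k)=p^{-1/2}\sum_{j=1}^p(c_k^\top Y_j)^2,
\]
where $\hat\mu_k$ estimates the null mean of $W(k)$.

Wang, Liu and Feng (2025, Theorem 5) obtained the asymptotic independence of $S_{n,p}$ and each of $M_{n,p}$ and $M_{n,p}^\dagger$. They assume a linear process with a scalar filter, sub-Gaussian innovations and $p=o(n^{7/4})$. Their Theorem 6 treats alternatives in which $o(p/\log^2n)$ coordinates change. Wang, Zhou, Liu and Feng (2026) extended the theory to sub-Gaussian processes with rapidly decaying mixing or physical dependence coefficients and summable cumulants. They allow $\log p$ to be a small power of $n$ and $o(p)$ coordinates to change. Yan, Zhuang and Feng (2026) showed that an $L$-statistic of a fixed number of top CUSUM coordinates is asymptotically independent of one that uses a fixed proportion of them; see Ma, Feng and Wang (2024) for an earlier result of this type. Related theorems for other problems are due to He et al.\ (2021), Heiny and Kleemann (2023) and Feng et al.\ (2024). Shi (2026) isolates the inclusion--exclusion argument common to much of this literature.

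Under the null hypothesis, these results concern the values of a bounded number of extreme statistics. They do not cover a procedure that retains, say, $\sqrt p$ or $p/\log p$ series, or one that analyzes the retained series further. We determine how many series can be revealed in full before the law of $S_{n,p}$ is affected. Our contributions are as follows.
\begin{itemize}
\item[1.] A sharp threshold. The statistic $S_{n,p}$ is asymptotically independent of the whole $\sigma$-field generated by the $s$ most extreme series if and only if $s=o(p)$ (Theorem \ref{T2}). Independence from $M_{n,p}$ is contained in the case $s=1$. Necessity holds in every model of our class.
\item[2.] Dense alternatives and other statistics. The independence holds for $n\|\delta\|^2=o(p)$ even if every coordinate changes. Under $H_0$, the quadratic CUSUM can be replaced by any polynomial of bounded degree in the data (Theorem \ref{T3}).
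\item[3.] Arbitrary innovations. The results above use a smooth innovation density, and they can fail for discrete innovations. For $M_{n,p}$ and $M^\dagger_{n,p}$ we remove this assumption. We thereby recover the factorization of Wang, Liu and Feng (2025) from the marginal limits, without sub-Gaussianity, separability or a lower eigenvalue bound (Theorem \ref{T4}).
\end{itemize}
Our class of linear processes and the class of Wang, Zhou, Liu and Feng (2026) are not nested. We allow polynomial tails and polynomially decaying dependence, while they allow nonlinear dynamics.

The proof integrates by parts along a direction that leaves every selected series unchanged. Stein's method was applied to asymptotic independence by Pimentel (2022) and Tudor (2023), and its characteristic function form goes back to Tikhomirov (1980). Differentiating only in directions that an observation cannot detect is the idea of the partial Malliavin calculus (Nualart and Zakai, 1989). Our task is to construct such a direction at negligible cost when the selection depends on the data and the series are correlated.

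Section \ref{S2} gives a conditional limit theorem for $W$. Section \ref{S3} contains the threshold theorem and its consequences, and Section \ref{S4} concludes. The Appendix contains the proofs.

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Hilbert--Schmidt norm. For a random vector or matrix, $\|\cdot\|_r$ is the $L^r$ norm of its Euclidean or Hilbert--Schmidt norm. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $p$.

\section{max-$L_2$-type test}\label{S2}

We work under the following conditions, in which $C_1$ is a constant.

\begin{assumption}\label{A1}
$\epsilon_i=\sum_{\ell\ge0}\bA_\ell Z_{i-\ell}$, where the $\bA_\ell$ are $p\times q$ matrices and $q=q_n$ is arbitrary.
\begin{itemize}
\item[(i)] The entries $Z_{il}$ are independent copies of a fixed variable $Z$ with $\E Z=0$, $\E Z^2=1$ and $\E Z^4<\infty$.
\item[(ii)] $\sum_\ell(1+\ell)\|\bA_\ell\|\le C_1$ and $\min_j\sigma_j\ge1/C_1$. Here $\bA(\vartheta)=\sum_\ell\bA_\ell e^{-\ii\ell\vartheta}$, $\Omega=\bA(0)\bA(0)^\top$ and $\sigma_j^2=\Omega_{jj}$.
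\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
$\bA(\vartheta)=\bD(\vartheta)\bL(\vartheta)$ for transfer functions $\bD$ and $\bL$ of real filters. For all $\vartheta$, the $p\times p$ matrix $\bD(\vartheta)$ is diagonal, $\|\bD(\vartheta)\|\le C_1$, and $C_1^{-1}\bI_p\preceq\bL(\vartheta)\bL(\vartheta)^*\preceq C_1\bI_p$.
\end{assumption}

\begin{assumption}\label{A3}
$Z$ has a density $e^{-U}$ with $U\in C^2(\R)$ and $\sup_zU''(z)<\infty$.
\end{assumption}

Assumption \ref{A2} holds with $\bD=\bI_p$ if the spectral density matrix is uniformly positive definite. It also holds in the model $\epsilon_i=\Sigma^{1/2}\sum_\ell b_\ell Z_{i-\ell}$ of Wang, Liu and Feng (2025), with $\bL=\Sigma^{1/2}$, when the eigenvalues of $\Sigma$ are bounded away from zero and infinity. Assumption \ref{A3} bounds $U''$ from above only. It is satisfied by the normal, logistic and Student laws, and by any law convolved with a normal law.

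Let $\omega^2=2\tr(\Omega^2)/p$, so that $\omega\asymp1$. Let $V_n\in C[0,1]$ be the piecewise linear process with
\[
V_n(k/n)=\{W(k)-\E W(k)\}/\omega .
\]
Put $\rho(t,t')=\min(t,t')-tt'$, and let $V$ be the continuous centered Gaussian process with covariance $\rho(t,t')^2$. The distribution function of $\max_tV(t)$ is denoted by $F_V$.

A \emph{screening rule} is a family of open sets $E_1,\dots,E_p\subset\R^n$, and it selects series $j$ when $Y_j\in E_j$. Let $\mathcal F$ be the $\sigma$-field generated by $\ind{Y_j\in E_j}$ and $Y_j\ind{Y_j\in E_j}$, $j\le p$. Define
\[
\pi_j=\pr\{\mathrm{dist}(Y_j,E_j)<1\},\qquad\bar\pi=p^{-1}\sum_j\pi_j .
\]
Finally, let $\mathrm{BL}$ be the set of $1$-Lipschitz functions from $C[0,1]$ to $[-1,1]$.

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and $n\|\delta\|^2=o(p)$. For any screening rules with $\bar\pi\to0$,
\begin{equation}\label{cond}
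\sup_{\Lambda\in\mathrm{BL}}\ \sup_{B\in\mathcal F}\big|\E\{\Lambda(V_n)\ind{B}\}-\E\Lambda(V)\,\pr(B)\big|\to0 .
\end{equation}
\end{theorem}

The events in $\mathcal F$ may depend on the selected series in an arbitrary measurable way. No extreme value limit or anti-concentration bound is involved, and $p$ may diverge at any rate.

\section{Adaptive tests}\label{S3}

Rank the series by their scores $m(Y_j)/\hat\sigma_j$, breaking ties by label. For $s=s_n\in\{1,\dots,p\}$, let $j_1,\dots,j_s$ be the labels of the $s$ largest scores, and set
\[
\mathcal G_s=\sigma(j_1,\dots,j_s,Y_{j_1},\dots,Y_{j_s}).
\]
Given an estimator $\hat\omega$ of $\omega$, we measure dependence by
\[
\Delta_n(x,s)=\sup_{B\in\mathcal G_s}\big|\pr(S_{n,p}\le\hat\omega x,\,B)-\pr(S_{n,p}\le\hat\omega x)\pr(B)\big| .
\]
We require the following of the nuisance estimators.

\begin{assumption}\label{A4}
Each $\hat\sigma_j$ is a positive measurable function of $Y_j$. For a constant $C_2$, $\pr(C_2^{-1}\le\hat\sigma_j\le C_2\text{ for all }j)\to1$.
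\end{assumption}

\begin{assumption}\label{A5}
$\hat\omega/\omega\to1$ in probability, and $\max_k|\hat\mu_k-\mu_k^*|=o_p(1)$ for some nonrandom numbers $\mu_k^*$.
\end{assumption}

Assumption \ref{A4} does not ask for consistency, and it can be enforced by clipping. As for Assumption \ref{A5}, the estimator of Wang, Liu and Feng (2025) has the form $\hat\mu_k=p^{-1/2}\sum_{h\le M}w_{h,k}\hat\gamma_h$ with $|w_{h,k}|\le2$ and $M\le\lceil n^{1/8}\rceil$. Each $\hat\gamma_h$ is a quadratic form in the $np$ observations, with operator norm $O(1/n)$, that is unaffected by $\mu_0$. For $n\|\delta\|^2=O(p)$, Lemma \ref{Lmom} gives $\var(\hat\gamma_h)\lesssim p/n$. Hence the condition on $\hat\mu_k$ holds with $\mu^*_k=\E\hat\mu_k$ for every $p$. The bias of $\hat\mu_k$ and the consistency of $\hat\omega$ concern the marginal calibration of $S_{n,p}$. They are the subject of Theorem 2 in each of Wang, Liu and Feng (2025) and Wang, Zhou, Liu and Feng (2026), and we do not revisit them.

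The next theorem is our main result.

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A4} hold.
\begin{itemize}
\item[(i)] If $s=o(p)$ and $n\|\delta\|^2=o(p)$, then \eqref{cond} holds with $\mathcal G_s$ in place of $\mathcal F$. If also Assumption \ref{A5} holds and $S_{n,p}/\hat\omega$ has a limiting distribution function $F$, then $\Delta_n(x,s)\to0$ at every continuity point $x$ of $F$.
\item[(ii)] Suppose that $H_0$ holds and that Assumption \ref{A5} holds with $\mu_k^*=\E W(k)$. Then $S_{n,p}/\hat\omega$ has the limiting distribution function $F_V$, and for every $x>0$,
\[
\Delta_n(x,s)\to0\quad\text{if and only if}\quad s/p\to0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Assumption \ref{A3} cannot simply be deleted. Take Rademacher innovations and $\epsilon_i=(\bI_p+uu^\top)Z_i$ with $u_l=3^{-l}$. The sign of $\epsilon_{ij}$ is $Z_{ij}$, and $\epsilon_{ij}-Z_{ij}$ determines $\sum_l3^{-l}Z_{il}$ and hence $Z_i$. Thus $\mathcal G_1$ determines the whole sample.

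The order of the signal condition in (i) is also the best possible. Take independent $N(0,\bI_p)$ errors, $\hat\sigma_j=1$, $\tau=n/2$ and $\delta=(\sqrt{p/n},0,\dots,0)^\top$. Then $\pr(j_1=1)\to1$. Up to $o_p(1)$, the variable $V_n(1/2)$ is the sum of $-8^{-1/2}\sum_ic_{n/2,i}\epsilon_{i1}$ and a term independent of $Y_1$. It is therefore not asymptotically independent of $\mathcal G_1$.
\end{remark}

Many quantities of interest are $\mathcal G_s$-measurable. Examples are the $s$th largest score, the sum of squares of the $s$ largest scores, and a higher criticism or Simes statistic computed from these scores. So are the change point estimates and residual diagnostics of the $s$ retained series. Theorem \ref{T2} allows any calibrated test of this kind to be combined with $p_S=1-F_V(S_{n,p}/\hat\omega)$.

\begin{corollary}\label{C1}
Assume all the conditions of Theorem \ref{T2}(i). Let $p_T$ be a $p$-value that converges in law and differs by $o_p(1)$ from a $\mathcal G_s$-measurable variable. Then $(p_S,p_T)$ converges in law to a pair of independent variables. In particular, if both limits are uniform, then
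\[
\tfrac12\tan\{(\tfrac12-p_S)\pi\}+\tfrac12\tan\{(\tfrac12-p_T)\pi\}
\]
is asymptotically standard Cauchy.
\end{corollary}

The last display is the combination of Liu and Xie (2020). The corollary also gives exact local power. Consider the test that rejects when $\min(p_S,p_T)\le1-\sqrt{1-\alpha}$, and suppose that neither limit law has an atom at this value. Its limiting power is $1-(1-\beta_S)(1-\beta_T)$, where $\beta_S$ and $\beta_T$ are the limiting powers of the two tests at level $1-\sqrt{1-\alpha}$.

Under $H_0$, the quadratic form plays no special role.

\begin{theorem}\label{T3}
Suppose that $H_0$ and Assumptions \ref{A1}--\ref{A4} hold and $s=o(p)$. Fix integers $d,r\ge1$ with $\E|Z|^{2d}<\infty$. Let $P_n$ be a vector of $r$ polynomials of degree at most $d$ in the observations, each with variance at most one. Then for every bounded Lipschitz function $g:\R^r\to\R$,
\[
\sup_{B\in\mathcal G_s}\big|\cov\{g(P_n),\ind{B}\}\big|\to0 .
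\]
\end{theorem}

No limit law is required of $P_n$. The theorem applies, for example, to any fixed number of standardized $U$-statistics of the kind used by He et al.\ (2021) and Zhang, Wang and Shao (2022).

We finally return to the two classical maxima and drop Assumptions \ref{A2}--\ref{A4}. With $h_n=(n/\lambda_n-1)^2$ and $z_n=p\log h_n$, their usual thresholds are
\[
u_n(y)=\sqrt{\frac{y+\log(2p)}2},\qquad
u_n^\dagger(y)=\frac{y+2\log z_n+\frac12\log\log z_n-\frac12\log\pi}{\sqrt{2\log z_n}} .
\]

\begin{theorem}\label{T4}
Suppose that Assumptions \ref{A1} and \ref{A5} hold, $\log p=n^{o(1)}$, $n\|\delta\|^2=O(p^{1-c})$ for some $c>0$, and $\max_j|\hat\sigma_j/\sigma_j-1|=o_p(1/\log p)$. Let $S_{n,p}/\hat\omega$ have a limiting distribution function $F$, let $x$ be a continuity point of $F$, and let $G$ be a continuous function.
\begin{itemize}
\item[(i)] If $\pr\{M_{n,p}\le u_n(y)\}\to G(y)$ for all $y$, then
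\[
\pr\{S_{n,p}\le\hat\omega x,\ M_{n,p}\le u_n(y)\}\to F(x)G(y).
\]
\item[(ii)] If $\lambda_n\asymp n^\lambda$ for some $\lambda\in(0,1)$ and $\log n=O(p^{1/4})$, the same implication holds for $M^\dagger_{n,p}$ and $u_n^\dagger(y)$.
\end{itemize}
Under $H_0$ with $\mu_k^*=\E W(k)$, the limit $F$ exists and equals $F_V$.
\end{theorem}

With $F=F_V$ and $G(y)=\exp(-e^{-y})$, this is the factorization in Theorem 5 of Wang, Liu and Feng (2025).

\section{Conclusion}\label{S4}

The max-$L_2$-type statistic keeps its limit law after any vanishing fraction of the most extreme series has been revealed, and it does not after a fixed fraction has been revealed. Three questions remain open. The first is to identify the conditional law when $s/p$ has a limit in $(0,1)$. The second is the rate at which $\Delta_n(x,s)$ tends to zero. The third is whether the same threshold holds for nonlinear processes and for the weighted max-$L_2$-type statistic of Wang, Zhou, Liu and Feng (2026).

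\section{Appendix}

\subsection{Notation}

Index the innovations by $a=(i,l)$ and write $\bZ=(Z_a)$. Let $e_a$ be the standard basis of $\ell^2=\ell^2(\mathbb Z\times\{1,\dots,q\})$. For a Hilbert--Schmidt operator $\mathbf G$ on $\ell^2$, we write $\mathbf G\bZ=\sum_aZ_a\mathbf Ge_a$. Gradients are taken with respect to $\bZ$, and $\nabla v=(\partial_bv_a)_{a,b}$ for a vector field $v$.

Put $\xi_k=\sum_ic_{k,i}\epsilon_i=\bB_k\bZ$. If $c_k$ is extended by zero, then $\bB_ke_{(i,l)}$ is the $l$th column of $\sum_\ell c_{k,i+\ell}\bA_\ell$. Assumption \ref{A1}(ii) and the triangle inequality give
\begin{equation}\label{B1}
\|\bB_k-\bB_{k'}\|^2\lesssim\frac{|k-k'|}n,\qquad\|\bB_ke_a\|^2\lesssim\frac1n,\qquad\sum_i\|\bB_ke_{(i,l)}\|^2\lesssim1 .
\end{equation}
As $\bB_0=0$, we have $\|\bB_k\|\lesssim1$ and $\|\bB_k\|_F^2\lesssim p$. Moreover $\sum_ic_{k,i+\ell}c_{k',i+\ell'}=\rho(k/n,k'/n)+O(|\ell-\ell'|/n)$, so
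\begin{equation}\label{B2}
\|\bB_k\bB_{k'}^*-\rho(k/n,k'/n)\Omega\|\lesssim1/n .
\end{equation}

For Theorem \ref{T4} we need a version of the assumptions in which the regularity may deteriorate. Given $K=K_n\ge1$, \emph{condition $\mathrm R(K)$} consists of the following.
\begin{itemize}
\item The $Z_a$ are independent, with mean zero, variance one and uniformly bounded fourth moments. Their laws may depend on $a$ and $n$.
\item $Z_a$ has a density $f_a=e^{-U_a}$ with $U_a\in C^2(\R)$ and $U_a''\lesssim K$. For each $R$ there is a constant $c_R>0$ such that $f_a\ge c_R/K$ on $[-R,R]$.
\item Assumptions \ref{A1}(ii) and \ref{A2} hold, with the lower bound on $\bL\bL^*$ relaxed to $(C_1K)^{-1}\bI_p$.
\end{itemize}
Assumptions \ref{A1}--\ref{A3} imply $\mathrm R(1)$.

We regard $\bL$ as a convolution operator on $\ell^2$, with components $\bL_j:\ell^2\to\ell^2(\mathbb Z)$, $j\le p$. Then $Y_j=\E Y_j+\bD_j\bL_j\bZ$, where $\bD_j:\ell^2(\mathbb Z)\to\R^n$ applies the $j$th diagonal filter and keeps the times $1,\dots,n$. We have $\|\bD_j\|\lesssim1$ and $\|\bL\|\lesssim1$. The right inverse $\bL^+=\bL^*(\bL\bL^*)^{-1}$ satisfies $\|\bL^+\|^2\lesssim K$.

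For $\phi\in C_c^\infty(\R)$ with $\E\phi(Z_a)=0$, define $\kappa[\phi](z)=f_a(z)^{-1}\int_z^\infty\phi f_a$. This is a compactly supported $C^1$ function. Let $\zeta$ not depend on $Z_a$, and let $\Psi$ be $C^1$ in $Z_a$. Integration by parts gives
\begin{equation}\label{ibp}
\E\{\phi(Z_a)\zeta\Psi\}=\E\{\kappa[\phi](Z_a)\,\zeta\,\partial_a\Psi\}
\end{equation}
whenever both integrands are integrable.

Let $\mathcal T$ be the class of variables $h=\Phi\{g_1(Y_{l_1}),\dots,g_N(Y_{l_N})\}$, where $N$ and the labels $l_\nu$ are arbitrary, $g_\nu\in C_c^\infty(E_{l_\nu})$, and $\Phi:\R^N\to[0,1]$ is smooth. Since the $E_j$ are open, the variables $g(Y_j)$ with $g\in C_c^\infty(E_j)$ generate $\mathcal F$. Hence the indicator of any event in $\mathcal F$ is an $L^2$ limit of members of $\mathcal T$.

\subsection{Proof of Theorem \ref{T1}}

The theorem is the case $K=1$ of the following result.

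\begin{prop}\label{P}
If $\mathrm R(K)$ holds, $n\|\delta\|^2=o(p)$ and $K^{14}(\bar\pi+1/p)\to0$, then \eqref{cond} holds.
\end{prop}

The main tool is a bound on directional derivatives of $h\in\mathcal T$ that does not involve the smoothness of $h$.

\begin{lemma}\label{Lkey}
Assume $\mathrm R(K)$. Let $v$ be a vector field with finitely many nonzero components, and let $\Xi$ be a complex variable with $|\Xi|\le1$. Suppose that both are $C^1$ functions of finitely many $Z_a$, and that $\|v\|_4$, $\|\nabla v\|_4$ and $\|\nabla\Xi\|_2$ are finite. Then
\[
\sup_{h\in\mathcal T}\big|\E\{\Xi\langle v,\nabla h\rangle\}\big|^2\lesssim K(1+\|\nabla\Xi\|_2^2)\sum_{j=1}^p\pi_j^{1/2}\big(K\|\bL_jv\|_4^2+\|\bL_j\nabla v\|_4^2\big).
\]
\end{lemma}

\begin{proof}
First let $w$ be a smooth compactly supported field in finitely many variables, and put $\partial^*w=\sum_a\{U_a'(Z_a)w_a-\partial_aw_a\}$. Then $\E\langle w,\nabla\Psi\rangle=\E(\Psi\,\partial^*w)$ for $\Psi\in C^1$. Using this twice yields the classical identity
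\[
\E(\partial^*w)^2=\E\sum_aU_a''(Z_a)w_a^2+\E\sum_{a,b}\partial_aw_b\,\partial_bw_a .
\]
Therefore, if $|\Psi|\le1$ and $\|\nabla\Psi\|_2<\infty$,
\begin{equation}\label{div}
|\E\langle w,\nabla\Psi\rangle|^2\lesssim K\|w\|_2^2+\|\nabla w\|_2^2 .
\end{equation}
By cutoff and mollification, \eqref{div} holds for all $C^1$ fields for which the right side is finite. It also holds in infinitely many variables. Indeed, we can apply it to the first $N$ components of $w$ conditionally on the other variables, average, and let $N\to\infty$.

Choose smooth functions $\psi_j:\R^n\to[0,1]$ that equal one on $E_j$, are supported in $\{\mathrm{dist}(\cdot,E_j)<1\}$, and are $2$-Lipschitz. They are obtained by mollifying $\min[1,\{3/2-2\,\mathrm{dist}(\cdot,E_j)\}_+]$. Define
\[
w=\bL^+\big(\psi_j(Y_j)\bL_jv\big)_{j\le p}.
\]
Then $\bL_jw=\psi_j(Y_j)\bL_jv$. So whenever $Y_j\in E_j$, the derivatives of $Y_j$ in the directions $v$ and $w$ agree. Whenever $Y_j\notin E_j$, the partial gradient of $h$ with respect to $Y_j$ is zero. It follows that $\langle v,\nabla h\rangle=\langle w,\nabla h\rangle$, and hence
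\begin{equation}\label{swap}
\E\{\Xi\langle v,\nabla h\rangle\}=\E\langle w,\nabla(\Xi h)\rangle-\E\{h\langle w,\nabla\Xi\rangle\}.
\end{equation}
Let $I_j$ be the indicator of $\{\mathrm{dist}(Y_j,E_j)<1\}$. Since $\|\nabla\{\psi_j(Y_j)\}\|\lesssim I_j$,
\[
\|w\|^2\lesssim K\sum_jI_j\|\bL_jv\|^2,\qquad
\|\nabla w\|_F^2\lesssim K\sum_jI_j\big(\|\bL_jv\|^2+\|\bL_j\nabla v\|_F^2\big).
\]
Take expectations, using the Cauchy--Schwarz inequality and $\E I_j=\pi_j$. The lemma follows on bounding the first term of \eqref{swap} by \eqref{div} and the second by $\|w\|_2\|\nabla\Xi\|_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P}]
\textbf{Step 1.} Reduction to a quadratic form. Fix $t_1,\dots,t_r\in[0,1]$ and $\beta_1,\dots,\beta_r\in\R$. Put $k_\nu=\lfloor nt_\nu\rfloor$, $\varsigma^2=\var\{\sum_\nu\beta_\nu V(t_\nu)\}$ and
\[
\bH^0=(\omega\sqrt p)^{-1}\sum_\nu\beta_\nu\bB_{k_\nu}^*\bB_{k_\nu}.
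\]
By \eqref{B1}, the diagonal of $\bH^0$ has Hilbert--Schmidt norm $O(n^{-1/2})$. Delete it. Then keep a finite principal submatrix, large enough that this second deletion has Hilbert--Schmidt norm at most $1/p$. Call the result $\bH$, and set $Q=\bZ^\top\bH\bZ$. Lemma \ref{Ltight} and \eqref{B2} give
\[
\sum_\nu\beta_\nu V_n(t_\nu)=Q+o_p(1),\qquad2\|\bH\|_F^2\to\varsigma^2,\qquad\|\bH\|^2\lesssim1/p .
\]

We claim that, uniformly in $j$,
\begin{equation}\label{deloc}
\|\bL_j\bH\|_F^2+\sum_a\|\bL_je_a\|^2\|\bH e_a\|^2\lesssim1/p .
\end{equation}
The number $\|\bL_je_{(i,l)}\|^2=(2\pi)^{-1}\int_{-\pi}^\pi|\bL(\vartheta)_{jl}|^2d\vartheta$ does not depend on $i$, and its sum over $l$ is bounded. By \eqref{B1}, $\sum_i\|\bH^0e_{(i,l)}\|^2\lesssim1/p$. Thus $\sum_a\|\bL_je_a\|^2\|\bH^0e_a\|^2\lesssim1/p$. This bounds the second term in \eqref{deloc}, and it also bounds $\|\bL_j\,\mathrm{diag}(\bH^0)\|_F^2$. Next, let $\hat c_k$ be the Fourier transform of $c_k$. By Parseval's identity,
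\[
\|\bL_j\bB_k^*\|_F^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat c_k(\vartheta)|^2\sum_{j'}\big|\{\bL(\vartheta)\bA(\vartheta)^*\}_{jj'}\big|^2d\vartheta\lesssim\|c_k\|^2\le1 .
\]
Hence $\|\bL_j\bH^0\|_F^2\lesssim1/p$, which proves \eqref{deloc}.

\textbf{Step 2.} Construction of the field. Let $\chi:\R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For a large fixed $R$, put $\phi_a(z)=\alpha_a'(z-\alpha_a)\chi(z/R)$, with the constants chosen so that $\E\phi_a(Z_a)=0$ and $\E\{Z_a\phi_a(Z_a)\}=1$. The fourth moment bound gives $\alpha_a=O(R^{-3})$, $\alpha_a'=1+O(R^{-2})$ and $\|\phi_a(Z_a)-Z_a\|_2\lesssim1/R$.

Write $\kappa_a=\kappa[\phi_a](Z_a)$, and let $\lesssim_R$ allow constants that depend on $R$. Then
\begin{equation}\label{kap}
\E\kappa_a=1,\qquad|\kappa_a|\lesssim_RK,\qquad|\kappa_a'|\lesssim_RK^3 .
\end{equation}
The first statement is \eqref{ibp} with $\Psi=Z_a$, and the second follows from the lower bound on $f_a$. For the third, note that $\kappa_a'=-\phi_a-\kappa_af_a'/f_a$, so it suffices to show $|f_a'|\lesssim K$. If $U_a''\le K'$, then $f_a(z+t)\ge f_a(z)\exp\{-U_a'(z)t-K't^2/2\}$. Integration over $t$ gives $f_a\le\sqrt{K'}\exp\{-U_a'^2/(2K')\}$, and so $|f_a'|=f_a|U_a'|\le K'$.

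Put $\zeta_a=(\bH\bZ)_a$, which does not depend on $Z_a$. Define
\[
v_a=\kappa_a\zeta_a,\qquad\Gamma=\langle v,\nabla Q\rangle=2\sum_a\kappa_a\zeta_a^2,\qquad\Xi=e^{\ii\theta Q}\quad(0\le\theta\le1).
\]
By Lemma \ref{Lmom}, $\|Q-\sum_a\phi_a(Z_a)\zeta_a\|_2\lesssim1/R$. Let $h$ be any $C^1$ function of the data with bounded gradient. Applying \eqref{ibp} with $\Psi=\Xi h$ and summing over $a$, we obtain
\begin{equation}\label{stein}
\E(Q\Xi h)=\ii\theta\,\E(\Gamma\Xi h)+\E\{\Xi\langle v,\nabla h\rangle\}+O(\|h\|_2/R).
\end{equation}

\textbf{Step 3.} Concentration of $\Gamma$. Put $\tilde\kappa_a=\kappa_a-1$, so that $\Gamma=2\|\bH\bZ\|^2+2\sum_a\tilde\kappa_a\zeta_a^2$. The first term has mean $2\|\bH\|_F^2$ and variance $O(\|\bH^2\|_F^2)=O(1/p)$. For $a\ne b$, let $\zeta_{ab}=\zeta_a-\bH_{ab}Z_b$, which depends on neither $Z_a$ nor $Z_b$. Since the $\tilde\kappa_a$ are centered,
\[
\big|\E(\tilde\kappa_a\tilde\kappa_b\zeta_a^2\zeta_b^2)\big|
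=\big|\E\{\tilde\kappa_a\tilde\kappa_b(\zeta_a^2-\zeta_{ab}^2)(\zeta_b^2-\zeta_{ba}^2)\}\big|
\lesssim_RK^2\bH_{ab}^2\|\bH\|^2 .
\]
Also $\E(\tilde\kappa_a^2\zeta_a^4)\lesssim_RK^2\|\bH e_a\|^2\|\bH\|^2$. Summing gives $\|\sum_a\tilde\kappa_a\zeta_a^2\|_2^2\lesssim_RK^2/p$. Thus $\|\Gamma-\varsigma^2\|_2\to0$.

\textbf{Step 4.} The selected series. We have
\begin{align*}
\bL_jv&=\bL_j\bH\bZ+\sum_{a\ne b}\tilde\kappa_aZ_b\bH_{ab}\bL_je_a,\\
\bL_j\nabla v&=\bL_j\bH+\sum_a\tilde\kappa_a(\bL_je_a)\otimes(\bH e_a)+\sum_a\kappa_a'\zeta_a(\bL_je_a)\otimes e_a .
\end{align*}
The last sum has squared Hilbert--Schmidt norm $\sum_a\kappa_a'^2\zeta_a^2\|\bL_je_a\|^2$. Apply Minkowski's inequality to this expression and Lemma \ref{Lmom} to the other random terms. By \eqref{deloc} and \eqref{kap},
\[
\|\bL_jv\|_4^2\lesssim_RK^2/p,\qquad\|\bL_j\nabla v\|_4^2\lesssim_RK^6/p .
\]
Since $\|\nabla\Xi\|_2\le2\|\bH\|_F\lesssim1$, Lemma \ref{Lkey} gives
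\[
\sup_{h\in\mathcal T}|\E\{\Xi\langle v,\nabla h\rangle\}|^2\lesssim_RK^7p^{-1}\sum_j\pi_j^{1/2}\le K^7\bar\pi^{1/2}\to0 .
\]

\textbf{Step 5.} Conclusion. Let $\varphi(\theta)=\E(e^{\ii\theta Q}h)$. Insert Steps 3 and 4 in \eqref{stein}, and let first $n\to\infty$ and then $R\to\infty$. This shows that $\varphi'(\theta)+\theta\varsigma^2\varphi(\theta)\to0$ uniformly in $\theta\in[0,1]$ and $h\in\mathcal T$. Integrating the derivative of $e^{\theta^2\varsigma^2/2}\varphi(\theta)$ and passing to $L^2$ limits in $h$, we get
\[
\sup_{B\in\mathcal F}\big|\E\{e^{\ii Q}\ind{B}\}-e^{-\varsigma^2/2}\pr(B)\big|\to0 .
\]
Suppose that \eqref{cond} fails along a subsequence of events $B_n$. Then $\pr(B_n)$ is bounded away from zero. Under $\pr(\cdot\mid B_n)$, the finite-dimensional laws of $V_n$ converge to those of $V$ by the last display, and $V_n$ is tight by Lemma \ref{Ltight}. So the conditional laws converge weakly, and hence in the bounded Lipschitz metric. This is a contradiction.
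\end{proof}

\subsection{Proof of Theorem \ref{T2} and Corollary \ref{C1}}

Put $k_0=\lfloor n/2\rfloor$. By \eqref{B2}, $\var(\xi_{k_0,j})=\sigma_j^2/4+O(1/n)$.

\textbf{Step 1.} Sufficiency for the process. Fix $u>0$ and a smooth function $g$ with $\ind{|z|>u+1}\le g(z)\le\ind{|z|>u}$. A normal variable with variance bounded away from zero has absolute value above $u+1$ with probability bounded away from zero, whatever its mean. Apply Lemma \ref{Llln} to $c_{k_0}^\top Y_j$. With probability tending to one, at least $c(u)p$ series have $m(Y_j)>u$, where $c(u)>0$.

Since $s=o(p)$, a diagonal argument gives numbers $a_n\to\infty$ such that, with probability tending to one, at least $s$ series have $m(Y_j)>C_2^2a_n$. On this event and that of Assumption \ref{A4}, the $s$ largest scores exceed $C_2a_n$. The corresponding series are then all selected by the rule $E_j=\{y:m(y)>a_n\}$, and they can be found by ranking the selected series alone. Thus every event of $\mathcal G_s$ agrees with an event of $\mathcal F$ outside a common set of vanishing probability.

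The function $m$ is $1$-Lipschitz, so Lemma \ref{Lmom}(ii) yields
\begin{equation}\label{pij}
\pi_j\le\pr\{m(Y_j)>a_n-1\}\lesssim(1+n\delta_j^2)/a_n^2 .
\end{equation}
Hence $\bar\pi\to0$, and Theorem \ref{T1} gives \eqref{cond} for $\mathcal G_s$.

\textbf{Step 2.} Sufficiency for the statistic. Define
\[
S_n^*=\max_k\big[V_n(k/n)+\{\E W(k)-\mu_k^*\}/\omega\big],
\]
a $1$-Lipschitz functional of $V_n$. By Assumption \ref{A5}, $S_{n,p}/\hat\omega=S_n^*+o_p(1)$ as soon as either sequence is tight. Since \eqref{cond} is uniform in $\Lambda$, we have $\sup_B|\cov\{g(S_n^*),\ind{B}\}|\to0$ for every bounded Lipschitz $g$. Approximating $\ind{\cdot\le x}$ from above and below proves (i). If $\mu_k^*=\E W(k)$, then $S_n^*=\max_tV_n(t)$ and the limit is $F_V$.

We record some properties of $F_V$. We may write $V(t)=(1-t)^2\mathsf B\{t^2/(1-t)^2\}$ with a Brownian motion $\mathsf B$, so $F_V(0)=0$. A centered Gaussian measure on $C[0,1]$ is log-concave and charges every ball around the origin. Thus $F_V$ is positive and log-concave on $(0,\infty)$, and so it is continuous on $\R$. This proves the sufficiency in (ii). Corollary \ref{C1} follows from (i) and the continuous mapping theorem.

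\textbf{Step 3.} A statistic determined by $\mathcal G_s$. For necessity, assume $H_0$ and pass to a subsequence along which $s\ge c_0p$ with $c_0>0$. We claim that, for some fixed $u$, fewer than $s$ series have $m(Y_j)>u$ with probability tending to one.

Use the grid $\lfloor\nu n/N\rfloor$, $0\le\nu\le N$, with $N$ fixed. If $m(Y_j)>u$, then either $|\xi_{k,j}|>u-1$ at a grid point, or $\xi_{k,j}$ oscillates by more than one in some cell. Apply Lemma \ref{Llln} to a smooth majorant of the first event, and use Lemma \ref{Lmom}(ii). The fraction of series of the first kind is at most $C(u-2)^{-4}+o_p(1)$, where $C$ does not depend on $N$. Choose $u$ with $C(u-2)^{-4}<c_0/3$. By Lemma \ref{Lmom}(ii), the expected fraction of the second kind is $O(N\cdot N^{-2})$. The claim follows from Markov's inequality on letting $n\to\infty$ and then $N\to\infty$.

Consequently, with probability tending to one, every $j$ with $|\xi_{k_0,j}|>C_2^2u$ is among $j_1,\dots,j_s$. Take a smooth convex $g$ that vanishes on $[-C_2^2u,C_2^2u]$ and whose second derivative is compactly supported and not identically zero. Put
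\[
T_n=p^{-1/2}\sum_j\{g(\xi_{k_0,j})-\E g(\xi_{k_0,j})\}.
\]
Then $T_n$ equals a $\mathcal G_s$-measurable variable with probability tending to one. By Lemma \ref{Llln}, $\|T_n\|_2\lesssim1$. With $\mathsf N$ standard normal, set
\[
b_n=(\omega p)^{-1}\sum_j(\Omega^2)_{jj}\,\E g''(\sigma_j\mathsf N/2)\asymp1 .
\]
Along a further subsequence, $b_n\to b>0$ and $(V_n,T_n)$ converges in law to some $(V,T)$ with $\E T=0$.

\textbf{Step 4.} Dependence in the limit. Use the notation of the proof of Proposition \ref{P}, with $K=1$. By \eqref{B1} and Lemma \ref{Lmom}, $\|\sum_a\tilde\kappa_a\zeta_a\bB_{k_0}e_a\|_2^2\lesssim_R1/n$. Together with $\|\bH-\bH^0\|_F\to0$ and \eqref{B2}, this gives
\[
\Big\|\bB_{k_0}v-(\omega\sqrt p)^{-1}\sum_\nu\beta_\nu\rho(\tfrac12,t_\nu)\Omega\xi_{k_\nu}\Big\|_2\to0 .
\]
Since $g'$ is bounded, it follows that, in $L^1$,
\[
\langle v,\nabla T_n\rangle=\frac1{\omega p}\sum_\nu\beta_\nu\rho(\tfrac12,t_\nu)\sum_jg'(\xi_{k_0,j})(\Omega\xi_{k_\nu})_j+o(1).
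\]
By \eqref{B2}, the covariance of $\xi_{k_0,j}$ and $(\Omega\xi_{k_\nu})_j$ is $\rho(\frac12,t_\nu)(\Omega^2)_{jj}+O(1/n)$. Lemma \ref{Llln} and Gaussian integration by parts now show that
\[
\langle v,\nabla T_n\rangle\to b':=b\sum_\nu\beta_\nu\rho(\tfrac12,t_\nu)^2\quad\text{in }L^1 .
\]

Apply \eqref{stein} with $h=T_n$, and let $n\to\infty$ and then $R\to\infty$. The function $\varphi(\theta)=\E(e^{\ii\theta Q}T_n)$ satisfies $\varphi(0)=0$ and, uniformly on $[0,1]$,
\[
\varphi'(\theta)+\theta\varsigma^2\varphi(\theta)\to\ii b'e^{-\theta^2\varsigma^2/2}.
\]
Hence $\varphi(1)\to\ii b'e^{-\varsigma^2/2}$. As $T_n$ is uniformly integrable,
\[
\E\big\{Te^{\ii\sum_\nu\beta_\nu V(t_\nu)}\big\}=\ii b'e^{-\varsigma^2/2}=\E\big\{bV(\tfrac12)e^{\ii\sum_\nu\beta_\nu V(t_\nu)}\big\}.
\]
The $t_\nu$ and $\beta_\nu$ are arbitrary, so $\E(T\mid V)=bV(1/2)$.

Fix $x>0$. The covariance of $V$ is nonnegative, so Gaussian regression shows that $z\mapsto\pr\{\max_tV(t)>x\mid V(1/2)=z\}$ is nondecreasing. This function equals one for $z>x$, and its mean is $1-F_V(x)<1$. It is therefore not almost everywhere constant, and
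\[
\E\{T\,\ind{\max_tV(t)>x}\}=b\,\E\{V(\tfrac12)\ind{\max_tV(t)>x}\}>0 .
\]
If $\Delta_n(x,s)$ tended to zero, $T$ would be independent of $\{\max_tV(t)>x\}$, and the left side would vanish. This proves necessity.\qed

\subsection{Proof of Theorem \ref{T3}}

We combine Lemma \ref{Lkey} with a low-degree approximation, in the spirit of the noise stability arguments of Benjamini, Kalai and Schramm (1999). Use the screening rule of Step 1 above. By \eqref{pij}, $\max_j\pi_j\to0$ under $H_0$. We may assume that $g$ is $1$-Lipschitz. With $T=g(P_n)$, it suffices to prove $\sup_{h\in\mathcal T}|\cov(T,h)|\to0$.

\textbf{Step 1.} Approximation. Let $\gamma_a^2$ be the sum of the conditional variances of the components of $P_n$, given all innovations other than $Z_a$. Their Hoeffding decompositions have order at most $d$, so $\sum_a\E\gamma_a^2\le rd$. All norms are equivalent on the univariate polynomials of degree at most $d$ modulo constants. Hence
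\[
|\partial_aT|\le C\gamma_a(1+|Z_a|^{d-1}).
\]
The centered, locally Lipschitz functions with derivative bounded by $C(1+|z|^{d-1})$ form a relatively compact subset of $L^2(e^{-U})$. This follows from the Arzel\`a--Ascoli theorem and $\E|Z|^{2d}<\infty$. Given $\varepsilon>0$, choose centered orthonormal functions $\phi_1,\dots,\phi_N\in C_c^\infty(\R)$ whose span approximates this set within $\varepsilon$.

Complete $1,\phi_1,\dots,\phi_N$ to an orthonormal basis, and expand $T$ in the product basis. The terms with a factor outside this list have total squared norm at most $\varepsilon^2\sum_a\E\gamma_a^2$. The conditional variance of $T$ in $Z_a$ is at most $\gamma_a^2$, so the terms with more than $J$ nonconstant factors have total squared norm at most $J^{-1}\sum_a\E\gamma_a^2$. Take $J=\lceil\varepsilon^{-2}\rceil$. Then $\|T-\E T-T^0\|_2\lesssim\varepsilon$ for a finite sum
\[
T^0=\sum_{1\le|I|\le J}\ \sum_{\nu\in\{1,\dots,N\}^I}x_{I,\nu}\prod_{a\in I}\phi_{\nu_a}(Z_a),\qquad\sum_{I,\nu}x_{I,\nu}^2\le r .
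\]

\textbf{Step 2.} Integration by parts. In this step, constants may depend on $\varepsilon$. Define
\[
T_{a,l}=\sum_{I\ni a}\ \sum_{\nu:\nu_a=l}\frac{x_{I,\nu}}{|I|}\prod_{b\in I\setminus\{a\}}\phi_{\nu_b}(Z_b),\qquad v_a=\sum_{l=1}^N\kappa[\phi_l](Z_a)T_{a,l}.
\]
Then $T^0=\sum_{a,l}\phi_l(Z_a)T_{a,l}$, and \eqref{ibp} gives $\E(T^0h)=\E\langle v,\nabla h\rangle$. Orthogonality gives $\sum_{a,l}\|T_{a,l}\|_2^2\le r$. Since each product has at most $J$ factors and the $\phi_l'$ are bounded, $\|\nabla T_{a,l}\|_2\lesssim\|T_{a,l}\|_2$. Therefore $\|v\|_2+\|\nabla v\|_2\lesssim1$.

Both $\bL_jv$ and $\bL_j\nabla v$ are Hilbert-valued linear combinations of products of at most $J$ functions of distinct innovations. These functions lie in a fixed finite-dimensional space of bounded functions, which we take to contain the constants. Expand in an orthonormal basis of that space that includes $1$, and apply \eqref{burk} $J$ times. This shows that the $L^4$ norms of $\bL_jv$ and $\bL_j\nabla v$ are at most constant multiples of their $L^2$ norms. Lemma \ref{Lkey} with $\Xi=1$ then gives
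\[
\sup_{h\in\mathcal T}|\E(T^0h)|^2\lesssim\max_j\pi_j^{1/2}\big(\|\bL v\|_2^2+\|\bL\nabla v\|_2^2\big)\to0 .
\]
Letting $\varepsilon\to0$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{T4}}

We add a small independent noise to the data so that Proposition \ref{P} applies. We then show that this noise changes neither statistic in the limit.

\textbf{Step 1.} The perturbation. Let $K=(\log p)^3$. Let the $Z'_{il}$ be $N(0,1)$ with probability $1/K$ and $N(0,1/K)$ otherwise, and let $Z''_i\sim N(0,\bI_p)$. All these variables are independent of each other and of $\bZ$. Put
\[
\epsilon_i'=\sum_\ell\bA_\ell Z'_{i-\ell}+K^{-1/2}Z_i'',\qquad\tilde X_i=X_i+\epsilon_i' .
\]
Primes refer to $\epsilon'$ and tildes to $\tilde X$.

The density $f$ of $Z_{il}+Z'_{il}$ is a mixture of normal densities with variances at least $1/K$. Mixtures of log-convex functions are log-convex, so $f(z)e^{Kz^2/2}$ is log-convex. That is, $(-\log f)''\le K$. The $N(0,1)$ component gives $f\ge c_R/K$ on $[-R,R]$. Take as innovations the standardized $Z_{il}+Z'_{il}$ and the entries of $Z_i''$. The new transfer function satisfies $\tilde\bA\tilde\bA^*\succeq K^{-1}\bI_p$. Thus $\tilde X$ satisfies $\mathrm R(K)$ with $\bD=\bI_p$, and $\tilde\omega/\omega\to1$.

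The second and fourth moments of $Z'_{il}$ and $K^{-1/2}Z''_{il}$ are $O(1/K)$. By Lemma \ref{Lmom}, $\var\{\tilde W(k)-W(k)\}\lesssim1/K$. Both $V_n$ and $\tilde V_n$ are tight by Lemma \ref{Ltight}, so
\begin{equation}\label{close}
\sup_t|\tilde V_n(t)-V_n(t)|=o_p(1).
\end{equation}
Proposition \ref{P} with empty sets $E_j$ now shows that $V_n$ converges in law to $V$. This gives the last assertion of the theorem.

\textbf{Step 2.} Maximal inequalities. For $y\in\R^n$, let $\mathcal M_N(y)$ be the largest absolute value of a sum of the first $k$ or the last $k$ entries, over $k\le\min(N,n)$. We have
\[
\frac{c_k^\top y}{\|c_k\|}=\sqrt{1-\frac kn}\ \frac{\sum_{i\le k}y_i}{\sqrt k}-\sqrt{\frac kn}\ \frac{\sum_{i>k}y_i}{\sqrt{n-k}} .
\]
Hence
\begin{equation}\label{dyad}
m(y)\le2n^{-1/2}\mathcal M_n(y),\qquad m^\dagger(y)\le2\max_NN^{-1/2}\mathcal M_N(y),
\end{equation}
where $N$ runs over the powers of two in $[\lambda_n,2n]$. From now on, $(m^\circ,u_n^\circ,M^\circ)$ denotes $(m,u_n,M_{n,p})$ in case (i) and $(m^\dagger,u_n^\dagger,M_{n,p}^\dagger)$ in case (ii).

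For $r\ge2$ we have $\E|Z'_{il}|^r\le2K^{-1}\E|\mathsf N|^r$. Apply the inequalities of Bernstein and Doob at each lag, and sum over the lags. This gives $\|\mathcal M_N(Y_j')\|_r\lesssim\sqrt{rN/K}+r$. Take $r=\log p$ and use \eqref{dyad} and $\log p=n^{o(1)}$. We obtain
\begin{equation}\label{jit}
\big\|\max_jm^\circ(Y_j')\big\|_{\log p}\lesssim1/\log p .
\end{equation}
In particular, this maximum exceeds one with probability at most $1/p$ for large $n$.

For the original noise $\epsilon_{\cdot j}=Y_j-\E Y_j$ and $z>0$, we claim that
\begin{equation}\label{tail}
\pr\big\{\mathcal M_N(\epsilon_{\cdot j})>(z+2)\sigma_j\sqrt N\big\}\le4\exp\Big(-\frac{z^2}{2+2zN^{-1/4}}\Big)+CN^{-1/2}.
\end{equation}
Use the Beveridge--Nelson decomposition $\epsilon_i=\bA(0)Z_i+\eta_{i-1}-\eta_i$, where $\eta_i=\sum_\ell(\sum_{\ell'>\ell}\bA_{\ell'})Z_{i-\ell}$. Since $\E\eta_{ij}^4\lesssim1$, the telescoping part contributes more than $\sigma_j\sqrt N$ with probability $O(1/N)$. The $j$th row of $\bA(0)$ has norm $\sigma_j$. Split each innovation at the level $N^{1/4}$ and center both parts. The large part has variance $O(N^{-1/2})$, so by Kolmogorov's inequality it contributes more than $\sigma_j\sqrt N$ with probability $O(N^{-1/2})$. The remaining summands are independent, are bounded by $2\sigma_jN^{1/4}$, and have total variance at most $N\sigma_j^2$. Bernstein's maximal inequality, used from both ends of the sample, gives \eqref{tail}.

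\textbf{Step 3.} Screening. Fix $y$, and apply the rule $E_j=\{w\in\R^n:m^\circ(w)>\sigma_ju_n^\circ(y)\}$ to $\tilde X$. At most $O(p^{1-c})$ coordinates have $\sqrt n|\delta_j|>1$. For the others, $m^\circ(\E Y_j)\le1$. We bound their $\pi_j$ by \eqref{dyad}--\eqref{tail} with $z=u_n^\circ(y)/2-O(1)$.

In case (i), $z^2/2=\{1/16+o(1)\}\log p$. In case (ii), $z^2/2=\{1/4+o(1)\}\log(p\log n)$ and there are $O(\log n)$ values of $N$. Moreover
\[
\log n\,(p\log n)^{-1/4+o(1)}\le p^{-1/16+o(1)},
\]
because $\log n=O(p^{1/4})$. In both cases $\bar\pi\lesssim p^{-c'}+n^{-c'}$ for some $c'>0$, and so $K^{14}(\bar\pi+1/p)\to0$.

By Proposition \ref{P} and \eqref{close}, statement \eqref{cond} holds for $V_n$ and $\tilde{\mathcal F}$. This $\sigma$-field contains the event
\[
\tilde B=\{\max_jm^\circ(\tilde Y_j)/\sigma_j\le u_n^\circ(y)\}.
\]
The argument in Step 2 of the proof of Theorem \ref{T2} gives $\pr(S_{n,p}\le\hat\omega x,\tilde B)-F(x)\pr(\tilde B)\to0$.

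Finally, $u_n^\circ(y)\asymp\sqrt{\log p}$ and $|u_n^\circ(y\pm\varepsilon)-u_n^\circ(y)|\asymp\varepsilon/\sqrt{\log p}$ for fixed $\varepsilon>0$. By \eqref{jit} and the condition on $\hat\sigma_j$, outside an event of vanishing probability,
\[
\{M^\circ\le u_n^\circ(y-\varepsilon)\}\subset\tilde B\subset\{M^\circ\le u_n^\circ(y+\varepsilon)\}.
\]
Since $G$ is continuous, the symmetric difference of $\tilde B$ and $\{M^\circ\le u_n^\circ(y)\}$ has vanishing probability. The theorem follows.\qed

\subsection{Some Useful Lemmas}

In this subsection the $Z_a$ are independent, with mean zero, variance one and uniformly bounded fourth moments, and Assumption \ref{A1}(ii) holds. No density is required.

\begin{lemma}\label{Lmom}
(i) Let $r\in\{2,4\}$. For martingale differences $d_a$ in a Hilbert space,
\begin{equation}\label{burk}
\Big\|\sum_ad_a\Big\|_r^2\lesssim\sum_a\|d_a\|_r^2 .
\end{equation}
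For independent centered pairs $(\alpha_a,\beta_a)$ and nonrandom vectors $x_{ab}$,
\[
\Big\|\sum_{a\ne b}\alpha_a\beta_bx_{ab}\Big\|_r^2\lesssim\sup_a\|\alpha_a\|_r^2\,\sup_b\|\beta_b\|_r^2\sum_{a\ne b}\|x_{ab}\|^2 .
\]
Also $\var(\sum_{a,b}\mathbf G_{ab}\alpha_a\alpha_b)\lesssim\|\mathbf G\|_F^2\sup_a\E\alpha_a^4$ for any trace class $\mathbf G$.

(ii) For every unit vector $u$ and all $i_0$ and $N$, $\big\|\max_{k\le N}|\sum_{i=1}^ku^\top\epsilon_{i_0+i}|\big\|_4\lesssim\sqrt N$.
\end{lemma}

\begin{proof}
Inequality \eqref{burk} is Burkholder's square function inequality followed by Minkowski's inequality. Order the indices, and apply it twice to each of the sums over $a<b$ and $a>b$. This gives the bilinear bound. The variance bound follows by treating the diagonal terms separately. For (ii), apply Doob's inequality and \eqref{burk} to $\sum_{i\le k}u^\top\bA_\ell Z_{i_0+i-\ell}$, and sum over $\ell$.
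\end{proof}

\begin{lemma}\label{Ltight}
Let $Q_k=(\omega\sqrt p)^{-1}\sum_{a\ne b}(\bB_k^*\bB_k)_{ab}Z_aZ_b$. If $n\|\delta\|^2=o(p)$, then $\max_k|V_n(k/n)-Q_k|=o_p(1)$, and $V_n$ is tight in $C[0,1]$.
\end{lemma}

\begin{proof}
We have $W(k)=p^{-1/2}\|\xi_k-\sqrt n\rho(k/n,\tau/n)\delta\|^2$. By Lemma \ref{Lmom}(ii), the cross term is $O_p(\sqrt{n/p}\,\|\delta\|)=o_p(1)$ uniformly in $k$. The centered diagonal term is $Q_k'=p^{-1/2}\sum_a\|\bB_ke_a\|^2(Z_a^2-1)$. By \eqref{B1},
\[
\E(Q_k'-Q_{k'}')^2\lesssim(np)^{-1}\|\bB_k-\bB_{k'}\|_F^2\lesssim|k-k'|/n^2 .
\]
A dyadic decomposition of $\{1,\dots,k\}$ then gives $\|\max_k|Q_k'|\|_2\lesssim n^{-1/2}\log n$. This proves the first claim.

The operator $\bB_k^*\bB_k-\bB_{k'}^*\bB_{k'}$ has rank at most $2p$ and norm $O(\sqrt{|k-k'|/n})$. By Lemma \ref{Lmom}(i), $\E(Q_k-Q_{k'})^4\lesssim(|k-k'|/n)^2$. Since $Q_0=0$, Kolmogorov's criterion gives tightness.
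\end{proof}

\begin{lemma}\label{Llln}
Fix $r$, and let $\mathbf G_1,\dots,\mathbf G_r:\ell^2\to\R^p$ satisfy $\|\mathbf G_\nu\|\lesssim1$ and $\sup_a\|\mathbf G_\nu e_a\|^2\lesssim1/n$. Let $\eta_j=x_j+((\mathbf G_\nu\bZ)_j)_{\nu\le r}$ with nonrandom $x_j\in\R^r$. Let $\eta_j^G$ be Gaussian with the same mean and covariance as $\eta_j$. If $g$ has bounded derivatives of orders one to three, then
\[
\var\Big\{\sum_jg(\eta_j)\Big\}\lesssim p,\qquad\max_j|\E g(\eta_j)-\E g(\eta_j^G)|\lesssim n^{-1/2}.
\]
If all $x_j=0$ and $g$ is continuous with at most linear growth, then $p^{-1}\sum_j\{g(\eta_j)-\E g(\eta_j^G)\}\to0$ in $L^1$.
\end{lemma}

\begin{proof}
Put $\Psi=\sum_jg(\eta_j)$ and $\gamma_a=\sum_\nu\|\mathbf G_\nu e_a\|^2$. Then $\|\nabla\Psi\|^2\lesssim p$, $|\partial_a^2\Psi|\lesssim\gamma_a$ and $\sum_a\gamma_a^2\lesssim p/n$. Taylor expansion at $Z_a=0$ gives
\[
\E(\Psi-\Psi|_{Z_a=0})^2\lesssim\E(\partial_a\Psi|_{Z_a=0})^2+\gamma_a^2\lesssim\E(\partial_a\Psi)^2+\gamma_a^2 .
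\]
The Efron--Stein inequality now yields the variance bound.

The coefficient vectors of the $Z_a$ in $\eta_j$ have norms $O(n^{-1/2})$, and their squared norms have a bounded sum. Lindeberg's replacement argument therefore gives the second bound.

For the last claim, cut off $g$ at radius $R$. The error in mean is $O(1/R)$, because the second moments are bounded. Approximate the truncated function uniformly by smooth compactly supported functions, apply the first two bounds, and let $R\to\infty$.
\end{proof}

\end{document}
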